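# High Probability Work Without Boosting: Tight Tails for Palette Sampling and a Lower Bound for Local MIS Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Palette sampling for $(\Delta+1)$-coloring and Luby's algorithm for maximal independent set (MIS) scan all remaining edges in every round. Their total number $W$ of edge scans is $O(m)$ in expectation. Hutton and Melrod boost both algorithms to linear work with high probability (*whp*) by partitioning the graph and solving the pieces in turn. We ask whether this boosting can be dispensed with.

First, we determine the worst-case upper tail of $W$ for unmodified palette sampling. For all $m$ and $\lambda$ above absolute constants, the largest possible value of $\Pr[W\ge\lambda m]$ is $\exp(-\Theta(\lambda\sqrt m))$. With arbitrary lists of at least $\deg+1$ colors it is
$$\exp\left(-\Theta\left(\min\{\lambda^2\log m,\ \lambda\, m^{1/3}\log^{2/3}m\}\right)\right).$$

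Second, we show that no local rule achieves $W=O(m)$ whp for MIS. Consider any algorithm in the LOCAL model whose output is independent whp, and charge it for each edge in each round until an endpoint is selected or dominated. On some $n$-vertex graph it has $W\ge m(\log\log\log n)^{1/3-o(1)}$ with probability $n^{-o(1)}$.

## 1 Introduction

Many randomized parallel graph algorithms repeat one simple round: vertices make random choices, compare them across the remaining edges, and leave the graph if they succeed. If a round removes a constant fraction of the edges in expectation, the expected work is linear. This argument says little about the tail, since a few unlucky early rounds already cost several times the input size.

Hutton and Melrod [HM26a] treat this difficulty for coloring and MIS. They start from an $O(m\log n)$ whp bound for the simple algorithms. They then cull high-degree vertices, partition the rest, and solve one piece at a time, which gives $O(m)$ work whp. For MIS this bound was first obtained in [BFS12]. Both problems now have deterministic algorithms with linear work and polylogarithmic depth [HM26b, GJ26], so neither the work nor the failure probability can be improved further. All of these algorithms add a layer of scheduling or derandomization to the simple rounds. We study whether such a layer is needed.

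**Coloring.** In palette sampling [Lub93, Joh99], every uncolored vertex tries a random available color. Its expected work is linear, also for lists [HM25]. The related vertex-averaged running time of randomized coloring is constant [BT19, BGKO22], but that measure weights all vertices equally. When edges are counted, a few vertices of large degree can influence almost all of the cost. The best previous whp bound we know for the unmodified algorithm is the $O(m\log n)$ bound used in [HM26a].

**Maximal independent set.** One round of Luby's algorithm [Lub86] selects $\Omega(n/\Delta)$ vertices in expectation. Kawarabayashi, Khoury, Schild and Schwartzman [KKSS19] show that a local algorithm needs $\Omega(\log^* n)$ rounds to reach this size whp, and that $\mathrm{poly}(\log\log n)$ rounds suffice. We know of no better published lower bound. The edge-averaged lower bound of [BGKO22] charges an edge until *both* endpoints are decided, so it does not apply to the work considered here.

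**Our contributions.** The two applications in [HM26a] behave differently. Palette sampling needs no boosting: it scans $O(m)$ edges except with probability $e^{-\Omega(\sqrt m)}$, and cliques show that this exponent is optimal (Theorem 3.1). The list version also scans $O(m)$ edges except with probability $1/\mathrm{poly}(m)$, and here an unbalanced complete bipartite graph shows that an inverse polynomial is the truth. We find the list tail at every scale, up to constants in the exponent (Theorem 3.2).

For MIS, no local algorithm that scans all remaining edges in every round has linear work whp, even with unbounded messages and shared randomness (Theorem 4.1). The same theorem raises the whp lower bound of [KKSS19] from $\Omega(\log^*n)$ to $(\log\log\log n)^{1/3-o(1)}$ rounds. It is not a lower bound on general parallel work. It says that a linear-work algorithm must leave remaining edges idle or coordinate globally, and the framework of [HM26a] does both.

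## 2 Preliminaries

### 2.1 Model

Graphs are simple, $\log$ is base 2, and whp means with probability $1-n^{-\Omega(1)}$. For an algorithm that runs in rounds, let $m_r$ be the number of edges remaining at the start of round $r$, and let
$$W=\sum_{r\ge1}m_r .$$
All our bounds concern $W$. For palette sampling with unit-cost palette operations, the total work is $\Theta(n+W)$. Within one round, $M$ denotes the number of remaining edges and $R$ the number removed.

### 2.2 Concentration and minimax

We use the following standard facts.

- **(C1)** If $\mathbf E X=0$ and $|\theta X|\le1$, then $\mathbf E e^{\theta X}\le \exp(\theta^2\mathbf EX^2)$.
- **(C2)** [McD89] If $f$ is a function of independent variables, and changing the $u$th changes $f$ by at most $b_u$, then $\mathbf Ee^{\theta(f-\mathbf Ef)}\le\exp(\theta^2\sum_u b_u^2/8)$ for all real $\theta$.
- **(C3)** If a sum of independent $[0,1]$-valued variables has mean $\mu$, it is at most $\mu/2$ with probability at most $e^{-\mu/8}$.
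- **(Minimax)** Let $f(a,b)$ be affine in each argument, with $a$ and $b$ ranging over nonempty compact convex sets in finite dimension. If every $b$ admits an $a$ with $f(a,b)\le\varepsilon$, then a single $a$ works for all $b$.

**Lemma 2.1.** *Let $m_1\le m$ and $\theta,K>0$. Suppose that $\mathbf E\,e^{\theta(M-KR)}\le1$ in every round, conditionally on the past. Then $\Pr[W\ge\lambda m]\le e^{-\theta(\lambda-K)m}$.*

*Proof.* The product of these exponentials over the first $j$ rounds has mean at most 1. At most $m$ edges are ever removed, so monotone convergence gives $\mathbf Ee^{\theta W}\le e^{\theta Km}$. Apply Markov's inequality. ∎

### 2.3 Graph algorithms

**Palette sampling.** Each uncolored vertex $v$ has a palette $\mathcal P_v$ with $|\mathcal P_v|\ge d(v)+1$, where $d(v)$ counts its uncolored neighbors. In a round, every uncolored $v$ independently samples a uniform $c(v)\in\mathcal P_v$. It *keeps* this color if no uncolored neighbor sampled the same one. Vertices that keep their colors leave the graph, and their colors are deleted from their neighbors' palettes. The *standard* version starts from the palettes $[\Delta+1]$. The *list* version starts from arbitrary palettes with $|\mathcal P_v|\ge\deg(v)+1$.

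**Local MIS algorithms.** Vertices have distinct identifiers in $[n^3]$, know $n,m,\Delta$, and have unlimited private and shared randomness. A *local algorithm* produces vertex sets $\emptyset=I_0\subseteq I_1\subseteq\cdots$. Whether $v\in I_r$ is a measurable function of the shared randomness and of the radius-$r$ ball around $v$, with its identifiers and private random strings. An edge *remains* after round $r$ if neither endpoint is in $I_r$ or adjacent to $I_r$. Luby's algorithm has this form, with two rounds per iteration, and satisfies $\mathbf EW=O(m)$.

## 3 Palette Sampling

### 3.1 Overview

#### 3.1.1 Our approach

Bounded differences do not apply well to the progress of a round, because changing one sample can spoil every neighbor's choice. However, that change costs each neighbor at most one *unclaimed color*.

**Step 1.** We show that the weighted number of unclaimed colors is concentrated. We transfer this to the actual progress by revealing the samples in a random order and averaging over the order, a device also used in Radhakrishnan's proof of Brégman's theorem [Rad97]. This settles the standard version.

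**Step 2.** With lists, $t$ vertices of huge degree can claim $t$ of the $t+1$ colors of each of their neighbors. This has probability $m^{-\Theta(t)}$ and slows a round by a factor of about $t$. Stopping the round entirely costs a further factor $e^{-\Theta(m/t^2)}$. We show that no instance can be slowed more cheaply. The two costs balance at
$$t^*(m):=(m/\ln m)^{1/3}.$$

#### 3.1.2 Results and organization

Let $\tau_{\rm std}(m,\lambda)$ and $\tau_{\rm list}(m,\lambda)$ be the suprema of $\Pr[W\ge\lambda m]$ over standard and list instances with at most $m$ edges. All implied constants are absolute.

**Theorem 3.1.** *For all sufficiently large $m$ and all $\lambda\ge32$,*
$$\tau_{\rm std}(m,\lambda)=\exp(-\Theta(\lambda\sqrt m)).$$

**Theorem 3.2.** *For all sufficiently large $m$ and all $\lambda\ge4096$,*
$$\tau_{\rm list}(m,\lambda)=\exp\big(-\Theta(\lambda\cdot\min\{\lambda,t^*(m)\}\cdot\ln m)\big).$$

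Section 3.2 analyzes one round, Section 3.3 proves the upper bounds, and Section 3.4 gives the matching instances.

### 3.2 Concentration in one round

Fix a round and a set $U$ of uncolored vertices, and condition on all samples outside $U$. For $v\in U$, let $\mathcal Q_v$ consist of the colors in $\mathcal P_v$ not sampled by a neighbor outside $U$, and put $q_v=|\mathcal Q_v|/|\mathcal P_v|$. If $v$ has $d_U(v)$ neighbors in $U$, then $|\mathcal Q_v|\ge d_U(v)+1$. Given weights $a_v\ge0$ on $U$, define
$$S=\sum_{v\in U}a_v\mathbf 1[v\text{ keeps its color}],\qquad \mu=\sum_{v\in U}a_vq_v,\qquad b_u=\sum_{v\in N(u)\cap U}\frac{a_v}{|\mathcal P_v|}.$$

**Lemma 3.1.** *Suppose $a_u,b_u\le B$ for all $u\in U$. Then $\mathbf Ee^{-\theta S}\le e^{-\theta\mu/16}$ for $0<\theta\le 1/(800B)$. In particular,*
$$\Pr[S\le\mu/32]\le e^{-\mu/(25600B)}.$$

*Proof.* We bound $S$ from below by a combination of three variables.

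*Unclaimed colors.* Let $z_v$ count the colors of $\mathcal Q_v$ sampled by no neighbor of $v$ in $U$, and let $Z=\sum_v a_vz_v/|\mathcal P_v|$. Any neighbor $u$ has $|\mathcal P_u|\ge2$, so $1-1/|\mathcal P_u|\ge4^{-1/|\mathcal P_u|}$. A color $c\in\mathcal Q_v$ is therefore counted with probability at least $4^{-s_c}$, where
$$s_c=\sum_{u\in N(v)\cap U}\frac{\mathbf 1[c\in\mathcal P_u]}{|\mathcal P_u|}.$$
The average of $s_c$ over $\mathcal Q_v$ is at most $d_U(v)/|\mathcal Q_v|\le1$. Convexity gives $\mathbf EZ\ge\mu/4$.

Changing $c(u)$ changes $Z$ by at most $b_u$, and $\sum_ub_u=\sum_va_vd_U(v)/|\mathcal P_v|\le\mu$. By (C2), for $\sigma>0$,
$$\mathbf Ee^{-\sigma Z}\le\exp(-\sigma\mu/4+\sigma^2B\mu/8).\tag{3.1}$$

*Eligible samples.* Let $J=\sum_va_v\mathbf 1[c(v)\in\mathcal Q_v]$. Its terms are independent, so for $0<\sigma\le1/B$, (C1) gives
$$\mathbf Ee^{\sigma J}\le\exp(\sigma\mu+\sigma^2B\mu).\tag{3.2}$$

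*A random order.* Give each $v\in U$ an independent uniform time $t_v\in[0,1]$, and reveal the samples in order of time. Let $Y_v$ indicate that $c(v)$ lies in $\mathcal Q_v$ and was not sampled by an earlier neighbor in $U$. Let $y_v$ be the mean of $Y_v$ given the times and the earlier samples. Then $z_v/|\mathcal P_v|\le y_v\le q_v$. Put
$$D=\sum_{v:\,t_v>3/4}4a_v(Y_v-y_v).$$
For fixed times, the terms are martingale differences bounded by $4B$, with conditional variances at most $16Ba_vq_v$. Let $\bar D$ be the average of $D$ over the times, with the samples held fixed. For $0<\sigma\le1/(4B)$, (C1) and Jensen's inequality give
$$\mathbf Ee^{-\sigma\bar D}\le\exp(16\sigma^2B\mu).\tag{3.3}$$

Now fix the samples and average $4\cdot\mathbf 1[t_v>3/4]\,Y_v$ over the times. The result is 1 if $v$ keeps its color, and 0 if $c(v)\notin\mathcal Q_v$. In the remaining case some neighbor $u\in U$ has $c(u)=c(v)$, so the result is at most $4\Pr[3/4<t_v<t_u]=1/8$. Hence $\bar D\le S+J/8-Z$, that is,
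$$S\ge\bar D+Z-J/8.$$
Hölder's inequality with three equal exponents and (3.1)–(3.3) yield
$$\mathbf Ee^{-\theta S}\le\exp(-\theta\mu/8+49\theta^2B\mu)\le e^{-\theta\mu/16}.$$
The tail bound is Markov's inequality at $\theta=1/(800B)$. ∎

### 3.3 Upper bounds

#### 3.3.1 Standard palettes

*Proof of the upper bound in Theorem 3.1.* Let $U$ contain all uncolored vertices, so that $q_v=1$. Orient each remaining edge toward an endpoint of larger or equal remaining degree, and let $a_v$ be the out-degree of $v$. Then $\mu=M$ and $S\le R$. Each out-neighbor of $v$ has degree at least $a_v$, so $a_v\le\sqrt{2m}$.

Since $|\mathcal P_v|\ge d(v)+\Delta+1-\deg(v)$ and $a_v\le d(v)\le\deg(v)$, we have $a_v/|\mathcal P_v|\le\deg(v)/(\Delta+1)$. Therefore
$$b_u\le\min\{\Delta,\ 2m/(\Delta+1)\}\le\sqrt{2m}.$$
By Lemma 3.1 with $B=\sqrt{2m}$, Lemma 2.1 applies with $K=16$ and $\theta=1/(12800\sqrt{2m})$. Thus, for $\lambda\ge16$,
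$$\Pr[W\ge\lambda m]\le\exp\big(-(\lambda-16)\sqrt m/20000\big).\qquad∎$$

#### 3.3.2 Arbitrary lists

We first bound the probability that a round is slowed by a factor $t$. Put $c_0=10^{-6}$.

**Lemma 3.2.** *For sufficiently large $M$ and $1\le t\le t^*(M)$, a round of the list version satisfies*
$$\Pr[R<M/(1024t)]\le M^{-c_0t}.$$

*Proof.* In both cases below $a_v\le d(v)$. Hence $R\ge S/2$ and $b_u\le d(u)$.

*Case 1: at least $M/2$ edges have an endpoint of degree at most $t$.* Let $U=\{v:1\le d(v)\le t\}$, $a_v=d(v)$ and $B=t$. Then $|U|\ge M/(2t)$. Whatever the samples outside $U$ are, $q_v\ge1/(d(v)+1)$, so $\mu\ge M/(4t)$. By Lemma 3.1, $R\ge M/(256t)$ except with probability $\exp(-M/(102400t^2))$. This is at most $M^{-c_0t}$, because $M/t^2\ge t\ln M$.

*Case 2: more than $M/2$ edges have both endpoints of degree above $t$.* Call $v$ a *hub* if $d(v)>B:=M^{3/5}$. There are $h\le2M^{2/5}$ hubs, and they span at most $2M^{4/5}\le M/4$ edges. Let $U$ be the set of non-hubs. Put $a_v=d(v)$ if $d(v)>t$, and $a_v=0$ otherwise. Then $\sum_{v\in U}a_v\ge M/4$.

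Fix $v\in U$ with $a_v>0$, and let $p=|\mathcal P_v|>t$ and $j=\lceil p/2\rceil$. If $q_v<1/2$, then at least $j$ hubs sampled a color in $\mathcal P_v$. Each hub does so independently with probability at most $p/B$. Thus
$$\Pr[q_v<1/2]\le\binom hj\Big(\frac pB\Big)^j\le\Big(\frac{2eh}{B}\Big)^j\le(4eM^{-1/5})^j\le M^{-t/20}.$$
By Markov's inequality, such vertices carry at most half of the weight, except with probability $2M^{-t/20}$. When they do, $\mu\ge M/16$. Lemma 3.1 then gives $R\ge M/1024$ except with probability $e^{-\Omega(M^{2/5})}\le M^{-t}$. The two failure probabilities sum to at most $M^{-c_0t}$. ∎

*Proof of the upper bound in Theorem 3.2.* Set
$$t=\min\{\lambda/4096,\ t^*(m)\},\qquad K=2048t,\qquad\theta=\frac{c_0t\ln m}{2m}.$$
Since $K\le\lambda/2$, Lemma 2.1 gives $\Pr[W\ge\lambda m]\le\exp(-c_0\lambda t\ln m/4)$ once we verify its hypothesis. Consider a round with $M\ge1$, and write $x=\theta M$.

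Suppose $x\le1/6400$. Apply Lemma 3.1 to all uncolored vertices, with $a_v=d(v)$, $B=M$ and parameter $8\theta$. Here $\mu=2M$ and $S\le2R$, so $\mathbf Ee^{\theta(M-16R)}\le1$. This suffices because $K\ge16$.

Suppose $x>1/6400$. Since $\theta\le(\ln m/m)^{2/3}$, taking $m$ large forces $M$ to be large. Let $t'=\min\{t,t^*(M)\}$. The functions $\ln y/y$ and $t^*(y)\ln y/y$ decrease for $y\ge3$, so
$$\frac{t'\ln M}{M}\ge\frac{t\ln m}{m}.$$
Lemma 3.2 now gives
$$\delta:=\Pr[KR<2M]\le M^{-c_0t'}\le M^{-c_0/2}e^{-x}\le\tfrac12e^{-x}\le\frac1{1+e^x}.$$
Hence $\mathbf Ee^{\theta(M-KR)}\le\delta e^x+(1-\delta)e^{-x}\le1$. ∎

### 3.4 Matching instances

A round in which no vertex keeps its color leaves the instance unchanged. We say that such a round *stalls*.

*Proof of the lower bound in Theorem 3.1.* Take a clique on $q=2\lfloor\sqrt m/2\rfloor$ vertices. It has between $m/4$ and $m$ edges. A round stalls if every sampled color is sampled exactly twice, which has probability
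$$\binom q{q/2}\frac{q!}{2^{q/2}q^q}\ge\frac{q!}{q^q}\ge e^{-q}.$$
So the first $\lceil4\lambda\rceil$ rounds stall with probability at least $e^{-5\lambda\sqrt m}$, and then $W\ge\lambda m$. ∎

*Proof of the lower bound in Theorem 3.2.* For an integer $t\le9t^*(m)$, take the complete bipartite graph with $t$ *hubs* and $\ell=\lfloor m/t\rfloor\ge t$ *leaves*. It has at least $m/2$ edges. Hubs have palette $[\ell+1]$ and leaves have palette $[t+1]$.

Call a round *forced* if hub $i$ and leaf $i$ both sample color $i$, for every $i\le t$. In a forced round these $2t$ vertices stay uncolored. Any other leaf keeps its color exactly when it samples $t+1$. As long as all rounds are forced, the leaf palettes do not change and the hub palettes contain $[t]$. Thus each further round is forced with probability at least $(m+1)^{-2t}$, whatever the other leaves sample.

If $\lambda\le t^*(m)$, take $t=\lceil8\lambda\rceil$. Draw in advance $t$ uniform samples from $[t+1]$ for each of the other leaves. Each such leaf avoids $t+1$ throughout with probability at least $1/e$. By Markov's inequality, at least a quarter of them do so with probability at least $1/8$. If in addition the first $t$ rounds are forced, then $W\ge t\cdot t\ell/4\ge\lambda m$. Hence
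$$\Pr[W\ge\lambda m]\ge\tfrac18(m+1)^{-2t^2}=\exp(-O(\lambda^2\ln m)).$$

If $\lambda>t^*(m)$, take $t=\lfloor t^*(m)\rfloor$. A round stalls if it is forced and no leaf samples $t+1$. This has probability at least
$$(m+1)^{-2t}e^{-\ell/t}=\exp(-O(t^*(m)\ln m)).$$
Stalling for $\lceil2\lambda\rceil$ rounds gives $W\ge\lambda m$. ∎

## 4 Lower Bound for Local MIS Algorithms

### 4.1 Overview

#### 4.1.1 Our approach

As in [KKSS19], we replace the vertices of a small graph by large cliques. Any event whose probability depends only on the small graph is then far likelier than $1/\mathrm{poly}(n)$. Their small graph is a cycle. Ours has large degree and is built from the algorithm.

**Step 1.** For each rule that selects a vertex from its radius-$T$ neighborhood, we find a consistent distribution of neighborhoods on which the rule either selects very few vertices or selects adjacent ones. The proof is a form of round elimination [Lin92, Bra19] with two applications of the minimax theorem per round. As in lower bounds for ruling sets [BBO20], each eliminated round is paid for with extra labels. A different round elimination for average guarantees appears in [KS25].

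**Step 2.** We realize this distribution by a finite graph, and bound from below the probability that a randomized algorithm follows one fixed rule on it.

#### 4.1.2 Results and organization

**Theorem 4.1.** *There are a constant $c>0$ and a function $\eta(n)\to0$ with the following property. Let $n$ be sufficiently large and*
$$T=\left\lfloor c\left(\frac{\log\log\log n}{\log\log\log\log n}\right)^{1/3}\right\rfloor.$$
*For every local algorithm there is an $n$-vertex graph with identifiers on which, with probability at least $2^{-\sqrt{\log n}}$, one of the following holds:*

1. *$I_T$ is not independent;*
2. *$|I_T|\le\eta n/\Delta$, and at least $(1-\eta)m$ edges remain after round $T$.*

*In particular, if the output is independent whp, then $W\ge(1-\eta)mT$ with probability $n^{-o(1)}$.*

We do not claim that this value of $T$ is optimal. For finding an independent set of size $\Omega(n/\Delta)$, a gap remains to the $\mathrm{poly}(\log\log n)$ upper bound of [KKSS19].

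Sections 4.2 and 4.3 carry out Step 1, and Sections 4.4 and 4.5 carry out Step 2. Throughout, $T$ is large, and
$$L=T^3,\qquad d=L^{4T^2},\qquad\rho=2^{-L/2}.$$
Note that $d=2^{12T^2\log T}$, so $\rho d\to0$.

### 4.2 Views and edge laws

We label neighborhoods by the vertices of an auxiliary graph, called an ID graph in [BCG+22]. Its construction is Erdős's deletion argument [Erd59].

**Lemma 4.1.** *There is a graph $H$ on $\nu\le d^{20T}$ vertices, each edge of which has a direction in $[d]$, such that $H$ has no cycle of length at most $2T+1$, and every set of at least $\nu/d^2$ vertices contains an edge of every direction.*

A *direction* is only a label on an undirected edge. An $e$-edge is an edge of direction $e$.

*Proof.* Take $\nu_0=d^{20T}$ vertices. Join each pair independently with probability $d^6/\nu_0$, and give each edge a uniform direction. The expected number of cycles of length at most $2T+1$ is at most $d^{12T+6}$. So with probability at least $3/4$ there are at most $\nu_0/2$ of them. The probability that some set of $\lceil\nu_0/(2d^2)\rceil$ vertices misses some direction is at most $d\,2^{\nu_0}e^{-d\nu_0/16}<1/4$. Take an outcome that avoids both problems, and delete a vertex from each short cycle. ∎

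Let $\mathbb T$ be the infinite tree in which every vertex has one edge of each direction. An *$i$-view* is a direction-preserving homomorphism from a radius-$i$ ball of $\mathbb T$ to $H$. Let $X_i$ be the set of $i$-views. Two $i$-views are *$e$-compatible* if they arise at the two ends of an $e$-edge from a single such homomorphism on the subtree spanned by both balls. Compatible views are distinct, since their centers map to adjacent vertices.

For $z\in X_{i+1}$, let $z^-$ be the $i$-view of its center, and $z^e$ the $i$-view of the center's $e$-neighbor. Since $\mathbb T$ is a tree, two facts hold.

- **(V1)** If $y_e$ is $e$-compatible with $x\in X_i$ for each $e$, then exactly one $z\in X_{i+1}$ has $z^-=x$ and $z^e=y_e$ for all $e$.
- **(V2)** Views $z,w\in X_{i+1}$ are $e$-compatible if and only if $z^e=w^-$ and $w^e=z^-$.

**Definition 4.1.** An *edge law* on $X_i$ is a family $P=(P_e)_{e\in[d]}$ of symmetric distributions on $e$-compatible pairs, all with the same marginal $\pi$. Under $\mathbf E_P$, the direction $e$ is uniform and $(x,y)\sim P_e$.

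A *$C$-labeling* gives each $x\in X_i$ a tag $c(x)\in[C]$ and a value $p(x)\in[0,1]$. Its *score* with penalty $k$ is
$$F_k(P)=\mathbf E_P\Big[p(x)-k\,\mathbf 1[c(x)=c(y)]\min\{p(x),p(y)\}\Big].$$
We write $\mathrm{Hard}(i,C,k,\varepsilon)$ if every $C$-labeling of $X_i$ admits an edge law $P$ with $F_k(P)\le\varepsilon$.

The edge laws form a compact convex set. For one tag and values in $\{0,1\}$, the score is the density of selected vertices minus $k$ times the density of edges with both ends selected.

### 4.3 Eliminating rounds

**Lemma 4.2.** $\mathrm{Hard}(0,L^T,2,2^{-L})$ *holds.*

*Proof.* Classify the elements of $X_0=V(H)$ by their tag and by which of the intervals $[0,2^{-L}]$ and $(2^{-j},2^{1-j}]$, $j\in[L]$, contains their value. There are at most $L^T(L+1)\le d$ classes, so some class $S$ has $|S|\ge\nu/d$. Any edge law supported in $S$ has $F_2\le2^{-L}$. It remains to find one.

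Let $K_e$ be the set of marginals of symmetric distributions on the $e$-edges inside $S$. It is nonempty, compact and convex. Suppose the $K_e$ have no common point. Separating $\prod_eK_e$ from the tuples $(\pi,\dots,\pi)$ of distributions on $S$ gives functions $f_e:S\to\mathbb R$ with
$$\max_{x\in S}\sum_ef_e(x)<\sum_e\min_{\pi\in K_e}\langle f_e,\pi\rangle.$$
Add constants to the $f_e$ so that each minimum is 0. Then $f_e(x)+f_e(y)\ge0$ for every $e$-edge $xy$ in $S$. So $\{f_e<0\}$ contains no $e$-edge, and has fewer than $\nu/d^2$ elements. These $d$ sets cover $S$, which contradicts $|S|\ge\nu/d$. ∎

**Lemma 4.3.** *Suppose $\mathrm{Hard}(i,CL,k',\varepsilon)$ holds with $k'>0$, and put $k=4CLk'$. Then $\mathrm{Hard}(i+1,C,k,\varepsilon')$ holds, where*
$$\varepsilon'=2CL\varepsilon+2^{1-L}+Ck\,e^{-d/(8k)}.$$

*Proof.* Fix a $C$-labeling of $X_{i+1}$. Give $\Omega=[C]\times(0,1]$ the product of counting and Lebesgue measure, and put
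$$a_z(c,s)=\mathbf 1[c=c(z),\ s\le p(z)].$$
Then $\int a_z=p(z)$ and $\int a_za_w=\mathbf 1[c(z)=c(w)]\min\{p(z),p(w)\}$. The values $p(z)$ cut $\Omega$ into finitely many cells. All functions on $\Omega$ below are constant on these cells, so they lie in a finite-dimensional space.

Let $\mathcal A$ be the convex hull of the $a_z$. Each $h\in\mathcal A$ is nonnegative and nonincreasing in $s$, and satisfies $\sum_ch(c,s)\le1$.

A *star law* is a distribution $Q$ on $X_{i+1}$ under which $(z^-,z^e)$ has a symmetric distribution for every $e$. A *charging* $O$ assigns a function $o_{exy}:\Omega\to[0,1]$ to each direction $e$ and each ordered $e$-compatible pair $(x,y)$ in $X_i$, with $o_{exy}+o_{eyx}=1$. It specifies which endpoint pays the penalty of an edge. Define
$$\bar o_z=\frac1d\sum_eo_{ez^-z^e},\qquad\Phi(Q,O)=\mathbf E_{z\sim Q}\int a_z\,(1-2k\bar o_z).$$
Parts (a) and (b) show that every charging admits a star law with $\Phi\le\varepsilon'$. Part (c) converts this into an edge law.

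*(a) Using the hypothesis.* Fix $O$. For an edge law $P$ on $X_i$ and a family $h=(h_x)\in\mathcal A^{X_i}$, let
$$\Gamma(P,h)=\mathbf E_P\int h_x\,(2-k\,o_{exy}).$$
We have $h_xo_{exy}+h_yo_{eyx}\ge\min\{h_x,h_y\}$. Since $P$ is symmetric,
$$\Gamma(P,h)\le\mathbf E_P\Big[2\int h_x-\frac k2\int\min\{h_x,h_y\}\Big].\tag{4.1}$$

Given $h$, define a $CL$-labeling of $X_i$. The tag of $x$ is a pair $(c,j)\in[C]\times[L]$ that maximizes $2^{-j}h_x(c,2^{-j})$, and its value $p'(x)$ is that maximum. Splitting $(0,1]$ into dyadic intervals and using monotonicity gives
$$\int h_x\le2^{-L}+CL\,p'(x).$$
If $x$ and $y$ share the tag $(c,j)$, then integrating over $\{c\}\times(0,2^{-j}]$ gives
$$\int\min\{h_x,h_y\}\ge\min\{p'(x),p'(y)\}.$$
So (4.1) is at most $2^{1-L}+2CL\,F_{k'}(P)$, where the score refers to the new labeling.

By hypothesis, every $h$ therefore admits a $P$ with $\Gamma(P,h)\le2^{1-L}+2CL\varepsilon$. By minimax, a single $P$ satisfies this bound for all $h$.

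*(b) Building stars.* Draw $x$ from the marginal of this $P$. For each $e$, independently draw $y_e$ from $P_e(\cdot\mid x)$, and assemble $z$ by (V1). The distribution $Q$ of $z$ is a star law.

Let $g_x=\mathbf E[\bar o_z\mid x]$. Fix $x$ and a point of $\Omega$. The difference
$$(1-2k\bar o_z)-(2-kg_x)$$
is at most $k$, and it is positive only if $g_x>1/k$ and $\bar o_z<g_x/2$. Since $d\bar o_z$ is a sum of independent $[0,1]$-valued variables, (C3) bounds the probability of this event by $e^{-d/(8k)}$.

Put $h_x=\mathbf E[a_z\mid x]\in\mathcal A$, choosing $h_x$ arbitrarily when $x$ has probability zero. As $\Omega$ has measure $C$,
$$\Phi(Q,O)\le\mathbf E\int a_z(2-kg_x)+Cke^{-d/(8k)}=\Gamma(P,h)+Cke^{-d/(8k)}\le\varepsilon'.$$

*(c) Joining stars.* By minimax again, a single star law $Q$ satisfies $\Phi(Q,O)\le\varepsilon'$ for all $O$. Fix $e$, and partition $X_{i+1}$ into blocks according to $(z^-,z^e)$. The blocks $(x,y)$ and $(y,x)$ are distinct and have equal mass. Let
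$$u_{exy}=\sum_{z:\ z^-=x,\ z^e=y}Q(z)\,a_z.$$
Pair the mass of these two blocks as follows. For each tag, sort the mass with that tag in each block by decreasing value, and pair it from the top until one side runs out. Pair the leftover mass arbitrarily.

Let $P'_e(z,w)=P'_e(w,z)$ be the mass paired between $z$ and $w$. By (V2), $P'$ is an edge law on $X_{i+1}$ with marginal $Q$. The mass with tag $c$ and value at least $s$ is an initial segment of its sorted list. Hence
$$\mathbf E_{P'}\int a_za_w\ge\frac1d\sum_{e,x,y}\int\min\{u_{exy},u_{eyx}\},$$
where the sum is over ordered compatible pairs.

Choose $o_{exy}$ to be $1$ where $u_{exy}<u_{eyx}$, to be $1/2$ at ties, and to be $0$ elsewhere. The right side then equals
$$\frac2d\sum_{e,x,y}\int o_{exy}u_{exy}=2\,\mathbf E_Q\int a_z\bar o_z.$$
Therefore $F_k(P')\le\Phi(Q,O)\le\varepsilon'$. ∎

We now iterate. Let $k_0=2$ and $k_{i+1}=4L^{T-i}k_i$, so that
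$$k_T=2\cdot4^TL^{T(T+1)/2}\le d^{1/4}.$$
At every step the last error term in Lemma 4.3 is at most $d^{1/2}e^{-d^{3/4}/8}\le2^{-L}$. Also $k_{i+1}/2+3\le k_{i+1}$. Induction from Lemma 4.2 thus gives $\mathrm{Hard}(i,L^{T-i},k_i,k_i2^{-L})$ for $0\le i\le T$. We record the last case, writing $k=k_T$.

**Corollary 4.1.** *For every $A:X_T\to\{0,1\}$ there is an edge law $P$ on $X_T$ with*
$$\Pr_P[A(x)=1]\le k2^{-L}+k\Pr_P[A(x)=A(y)=1].$$

### 4.4 Constructing a finite graph

Put $\xi=|X_T|$, $b=2d^{T+3}\xi^2$ and $N=2^Ldb$.

**Lemma 4.4.** *For every $A:X_T\to\{0,1\}$ there are a $d$-regular graph $G$ on $N$ vertices, a map $\varphi:V(G)\to V(H)$, and a set of good vertices with the following properties.*

1. *The radius-$T$ ball of a good vertex $v$ induces a copy of the radius-$T$ ball of $\mathbb T$. On this ball $\varphi$ is injective and forms a view $x_v$.*
2. *If an independent set $I$ contains each good vertex $v$ exactly when $A(x_v)=1$, then $|I|\le\rho N$.*

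*Proof.* Take $P$ from Corollary 4.1, with marginal $\pi$. Start with $N_0=N/(2d)$ vertices. For each $x\in X_T$, give $\lfloor N_0\pi(x)\rfloor$ of them the *type* $x$, and leave the rest untyped. Let $\varphi(v)$ be the image of the center under the type of $v$, and define $\varphi$ arbitrarily on untyped vertices.

For each $e$ and each unordered $e$-compatible pair $\{x,y\}$, add $\lfloor N_0P_e(x,y)\rfloor$ edges of direction $e$ between types $x$ and $y$. Since $\sum_y\lfloor N_0P_e(x,y)\rfloor\le\lfloor N_0\pi(x)\rfloor$, this can be done with at most one $e$-edge at each vertex. The resulting graph $G_0$ is simple, because $\varphi$ preserves directions and $H$ is simple.

Call a vertex *deficient* if it misses some direction. Rounding leaves at most $\xi^2$ vertices without a given direction, so at most $d\xi^2$ are deficient. Form $G$ from $2d$ copies of $G_0$, indexed by $\mathbb Z_d\times\{0,1\}$. Whenever $v$ misses direction $e$, join $(v,j,0)$ to $(v,j+e,1)$ for every $j$. Then $G$ is simple and $d$-regular. Call a vertex *good* if no copy of a deficient vertex lies within distance $T$ of it. At most $2d^2\xi^2\cdot d^{T+1}=b$ vertices are not good.

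Let $v$ be good. Within its ball, $\varphi$ maps non-backtracking walks to non-backtracking walks. Since $H$ has no cycle of length at most $2T+1$, the ball induces a tree and $\varphi$ is injective on it. Types of adjacent vertices agree where their balls overlap. Following the path from $v$ to any $w$ in its ball shows that the type of $v$ assigns $\varphi(w)$ to the position of $w$. So $x_v$ is the type of $v$, and (1) holds.

For (2), let $\beta=\Pr_P[A(x)=A(y)=1]$. At least $Nd\beta/2-d^2\xi^2$ edges of $G$ join two vertices whose types are accepted by $A$. Since $I$ is independent, each such edge has an endpoint that is not good. So there are at most $db$ such edges, and $\beta\le3b/N$. Corollary 4.1 now gives
$$|I|\le N\Pr_P[A(x)=1]+b\le k2^{-L}N+(3k+1)b\le(k+1)2^{-L}N\le\rho N.\qquad∎$$

### 4.5 From a fixed rule to a randomized algorithm

We need the convexity argument behind Erdős's theorem on complete partite hypergraphs [Erd64].

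**Lemma 4.5.** *Let $\mathcal Z$ be a probability space, and let $E\subseteq\mathcal Z^\nu$ have measure $\delta$. Draw independent $\zeta_{h,t}\in\mathcal Z$ for $h\in[\nu]$ and $t\in[N]$. With probability at least $\delta^{N^\nu}$, every transversal $(\zeta_{1,t_1},\dots,\zeta_{\nu,t_\nu})$ lies in $E$.*

*Proof.* Let $f_j$ be the probability that all transversals lie in $E$ when the first $j$ coordinates have $N$ samples each and the others have one. Condition on all coordinates except the $(j+1)$st, and let $Y$ be the probability that one sample in that coordinate succeeds. Then $f_{j+1}=\mathbf EY^N\ge(\mathbf EY)^N=f_j^N$. Since $f_0=\delta$, the claim follows. ∎

*Proof of Theorem 4.1.* Put $\gamma=2^{-\xi N^\nu-N^2}$. We have $\nu\le d^{20T}$ and $\xi\le\nu^{d^{T+1}}$, so
$$\log\log(1/\gamma)\le d^{O(T)}=2^{O(T^3\log T)}.$$
For small enough $c$, this is at most $\sqrt{\log\log n}$. Hence, for large $n$, we have $\gamma\ge2^{1-\sqrt{\log n}}$ and $N\le\log n$.

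*The instance.* Let $s=\lfloor n/N\rfloor$. Given a $d$-regular graph $G$ on $[N]$, replace each vertex by an $s$-clique and each edge by a complete bipartite graph. Put the fewer than $N$ leftover vertices in a separate clique. The resulting graph has $n$ vertices and maximum degree $\Delta=(d+1)s-1$. Its number of edges $m\ge(n-N)\Delta/2$ does not depend on $G$.

For now, draw the identifiers independently and uniformly from $[n^3]$, and let a vertex that sees a repeated identifier stay out of $I_T$. Let $\mathcal Z$ be the space of identifiers and private random strings of one $s$-clique. Call $v\in V(G)$ *selected* if its clique meets $I_T$. Once the shared randomness is fixed, whether $v$ is selected is a function of its $\mathcal Z$-labeled radius-$T$ ball in $G$. This function does not depend on $G$.

*Fixing the rule.* Fix the shared randomness. Each $\zeta\in\mathcal Z^{V(H)}$ defines a rule $A_\zeta:X_T\to\{0,1\}$. To evaluate it on a view $x$, place the data $\zeta_{x(w)}$ at each vertex $w$ of the ball and record whether the center is selected. Some rule $A$ has $\Pr[A_\zeta=A]\ge2^{-\xi}$.

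Take $G$ and $\varphi$ from Lemma 4.4 for this $A$. Draw the array of Lemma 4.5, and give vertex $t\in[N]$ the data $\zeta_{\varphi(t),t}$. These data are independent and have the correct distribution. With probability at least $2^{-\xi N^\nu}$, every transversal defines the rule $A$.

Suppose this happens. Since $\varphi$ is injective on the ball of a good vertex $v$, the data in that ball extend to a transversal. So $v$ is selected exactly when $A(x_v)=1$. By Lemma 4.4, the following event occurs:

> $\mathcal E_G$: the selected set is not independent in $G$, or it has at most $\rho N$ vertices.

The graph $G$ depends on the shared randomness, but there are at most $2^{N^2}$ graphs on $[N]$. By averaging, one fixed $G$ has $\Pr[\mathcal E_G]\ge\gamma$. Identifiers collide with probability at most $1/n$. So for some fixed assignment of distinct identifiers,
$$\Pr[\mathcal E_G]\ge\gamma-1/n\ge2^{-\sqrt{\log n}}.$$

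*Work.* Suppose $\mathcal E_G$ occurs and $I_T$ is independent. Then the selected set is independent in $G$, and $I_T$ has at most one vertex in each clique. Thus
$$|I_T|\le\rho N+1\le2\rho(d+1)\,\frac n\Delta.$$
At most $|I_T|(\Delta+1)=O(\rho d\,n)$ vertices are in $I_T$ or adjacent to it, and they touch $O(\rho d\,m)$ edges. Since $\rho d\to0$, the second alternative holds with $\eta=O(\rho d)$. Finally, the numbers $m_r$ are nonincreasing, so $W\ge(1-\eta)mT$. ∎
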